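\documentclass[11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{Notation}{Notation}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{frontmatter}

\title{Sharp decay rates and controllability to rest for the average of uncertain linear fractional systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast the average of a finite-dimensional Caputo system of order $\alpha\in(0,1)$, with bounded random matrices, can settle at the origin together with its control. Let $q$ be the denominator of $\alpha$, with $q=\infty$ for irrational $\alpha$. If the state matrix $A$ takes $N<q$ values and the initial mean lies outside a certain hyperplane, the average and the control cannot both be $o(t^{-N\alpha})$. If $\alpha$ is irrational, then for any bounded law, a nonzero average and its control cannot both be $O(e^{-\omega t})$ with $\omega>\|A\|_\infty^{1/\alpha}$. The first exponent is optimal in every even dimension, and the second in every dimension $n\ge2$. At $N=q$ the obstruction disappears. In every even dimension we construct a single-input system with $q$ scenarios whose average can be brought from any deterministic state to permanent rest in any time, which no deterministic Caputo system allows. For finitely many scenarios, we characterize this property by an algebraic criterion that involves neither the control time nor the numerator of $\alpha$. For continuous laws, we show that the property can depend on both.
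\end{abstract}

\end{frontmatter}

\section{Introduction}

A system is usually steered to an equilibrium so that it stays there. For a deterministic ordinary differential equation, it is enough to switch the control off on arrival. Memory and uncertainty each destroy this property. We study their combined effect on the system
\begin{equation}\label{sys}
\begin{cases}
\partial_t^\alpha x_\sigma(t)=A(\sigma)x_\sigma(t)+B(\sigma)u(t),& t>0,\\
x_\sigma(0)=x_{0}(\sigma).
\end{cases}
\end{equation}
Here $\partial_t^\alpha$ is the Caputo derivative of order $\alpha\in(0,1)$, and $\sigma$ ranges over a probability space $(\mathfrak S,\mathcal F,\mu)$. States lie in $H=\R^n$. The control takes values in $U=\R^m$ and does not depend on $\sigma$. Throughout the paper, the real random matrices $A$ and $B$ are essentially bounded, $x_0\in L^1(\mathfrak S,H;\mu)$ and $u\in L^\infty(0,\infty;U)$. We write
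\[
X(t):=\E(x_\sigma(t)),\qquad \D(t):=\|X(t)\|+\|u(t)\|,\qquad R:=\operatorname*{ess\,sup}_{\sigma}\|A(\sigma)\|,
\]
with Euclidean norms and the associated operator norms. If $\alpha$ is rational, we write $\alpha=p/q$ in lowest terms. Otherwise we set $q=\infty$.

Boutaayamou, Et-tahri and Maniar \cite{BEM} proved that $X(T)$ can be prescribed arbitrarily if and only if
\begin{equation}\label{kalman}
\operatorname{rank}\big[\E(A^kB):k\ge0\big]=n,
\end{equation}
and they used this to steer the average of a linearized R\"ossler system to its equilibrium at time $T$. We ask how far their conclusion can be extended beyond time $T$. Can one have $\D(t)=0$ for $t>T$? If not, how fast can $\D$ decay?

For deterministic systems, rest is impossible \cite{LZ}. One might expect uncertainty to make matters worse, but it can help. Let $\sigma=\pm1$ with equal probabilities, and let $x_0$ be deterministic. Then
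\begin{equation}\label{toy}
\partial_t^{1/2}x_\sigma=\sigma\,(x_\sigma+u)\qquad\text{implies}\qquad X'=X+u,
\end{equation}
as one checks from \eqref{laplace} below. The average has no memory, and it can be brought to rest.

Our main results give the limits of this cancellation. Unlike \eqref{kalman}, they depend on the arithmetic of $\alpha$.
\begin{itemize}
\item If $A$ takes at most $N<q$ values and $\E(x_0)$ lies outside a certain hyperplane, then $\limsup_{t\to\infty}t^{N\alpha}\D(t)$ has a positive lower bound independent of the control (Corollary \ref{cor:N}). The rate $t^{-N\alpha}$ is attained in every even dimension (Theorem \ref{thm:polysharp}).
\item If $\alpha$ is irrational, or if $B$ and $x_0$ are deterministic, then $\D(t)=O(e^{-\omega t})$ with $\omega>R^{1/\alpha}$ forces $X\equiv0$ (Theorem \ref{thm:exp}). In every dimension $n\ge2$, each rate $\omega<R^{1/\alpha}$ is attained by some law (Theorem \ref{thm:expsharp}).
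\item If $\alpha=p/q$, bringing the average to rest from every deterministic state requires $A$ to take at least $q$ values. In every even dimension, $q$ scenarios and one input suffice (Theorem \ref{thm:q}).
\end{itemize}
Thus each additional scenario can improve the decay by one factor $t^{-\alpha}$, until the $q$-th makes rest possible. The lower bounds hold for all bounded controls, including those that are never switched off.

The orders at which some system can be brought to rest in average from every deterministic state are all the rational ones if $n\ge2$, and only $\alpha=1/2$ if $n=1$ (Theorem \ref{thm:orders}). When $A$ takes finitely many values, Theorem \ref{thm:criterion} gives the necessary and sufficient condition that replaces \eqref{kalman}. Some restriction on the initial states is unavoidable, since no system can be brought to rest from every random state (Proposition \ref{prop:random}).

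\subsection{Related literature}

Averaged control and the condition \eqref{kalman} for $\alpha=1$ are due to Zuazua \cite{Z}. The link with simultaneous control is developed in \cite{LoZ}. L\"u and Zuazua \cite{LZa} showed that averaging can change the type of an evolution equation, and \eqref{toy} is an instance of their principle. The closest work to ours in its setting is \cite{BEM}, which concerns the value of the average at a single time.

The closest work in its question is \cite{LZ}, where deterministic fractional systems are shown not to be controllable to rest, even with full actuation. For uncontrolled deterministic equations, slow decay was analyzed by Matignon \cite{M}, and Cong, Tuan and Trinh \cite{CTT} proved that nontrivial solutions cannot decay faster than $t^{-\alpha}$. For linear finite-dimensional systems, these obstructions correspond to the case $N=1$ of our first bound. Recent accounts of the difference between reaching zero and staying there are given in \cite{CCEM,CEM}.

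Several ideas used below come from elsewhere. Singularities of the Laplace transform were used as an obstruction to rest by Ivanov and Pandolfi \cite{IP}. Related arguments, based on the branching of $s^\alpha$ or on long-time expansions, appear in inverse source problems \cite{JK,Y}. Our finite examples rest on the classical multisection identity
\[
\frac1N\sum_{j=1}^N E_\alpha(e^{2\pi ij/N}z)=E_{N\alpha}(z^N)
\]
for Mittag-Leffler functions \cite{GKMR}. For $u=0$, the restriction $\omega\le R^{1/\alpha}$ also follows from the classical theory of the indicator of an entire function \cite{L}. Theorem \ref{thm:exp} allows a control, and in that case the restriction can fail at rational orders.

We are not aware of earlier sharp decay bounds for controlled averages of \eqref{sys}, or of an earlier characterization of their controllability to rest.

\subsection{Contents}

Section \ref{Sec2} collects the analytic and algebraic tools. Section \ref{Sec3} computes the Laplace transform of the average and continues it around the origin. Section \ref{Sec4} contains the lower bounds, the matching constructions and the criterion for rest. Section \ref{Sec5} treats a continuous law with a positive minimal time, and the R\"ossler system. Section \ref{Sec6} lists the remaining questions.

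\section{Preliminaries}\label{Sec2}

\subsection{Overview of the Laplace transform}

We write $\widehat f(s)=\int_0^\infty e^{-st}f(t)\,dt$. Powers of $s$ are principal unless stated otherwise. Bounds and upper limits of measurable functions are understood up to null sets. The following two facts are standard, and we include their short proofs.

\begin{lemma}\label{lem:abel}
Let $\beta>0$ be a non-integer, and let $f\in L^\infty(0,\infty;\R)$ satisfy $L:=\limsup_{t\to\infty}t^\beta|f(t)|<\infty$. Then there is a polynomial $P$ such that
\[
\limsup_{s\to0^+}s^{1-\beta}\,|\widehat f(s)-P(s)|\le|\Gamma(1-\beta)|\,L.
\]
\end{lemma}

\begin{proof}
Put $\ell=\lfloor\beta\rfloor$ and $e_\ell(y)=e^{-y}-\sum_{0\le i<\ell}(-y)^i/i!$. On $(0,\infty)$, the function $e_\ell$ has constant sign and $|e_\ell(y)|\le y^\ell/\ell!$. Integrating by parts $\ell$ times gives
\[
\int_0^\infty y^{-\beta}|e_\ell(y)|\,dy=|\Gamma(1-\beta)|.
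\]
The moments of $f$ of order $i<\ell$ exist, so we may set $P(s)=\sum_{0\le i<\ell}\frac{(-s)^i}{i!}\int_0^\infty t^if(t)\,dt$. Given $\varepsilon>0$, choose $t_0$ such that $|f(t)|\le(L+\varepsilon)t^{-\beta}$ for $t>t_0$. Splitting the integral at $t_0$ yields
\[
|\widehat f(s)-P(s)|=\Big|\int_0^\infty f(t)e_\ell(st)\,dt\Big|\le C_\varepsilon s^\ell+(L+\varepsilon)|\Gamma(1-\beta)|\,s^{\beta-1}.
\]
Since $\ell>\beta-1$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $T>0$, and let $Z\subset\CC$ be finite and invariant under conjugation. Let $b_{\lambda,j}\in\CC$, for $\lambda\in Z$ and $0\le j\le J$, satisfy $b_{\bar\lambda,j}=\overline{b_{\lambda,j}}$. Then there is a real $\phi\in C_c^\infty(0,T)$ with $\widehat\phi^{\,(j)}(\lambda)=b_{\lambda,j}$ for all $\lambda$ and $j$.
\end{lemma}

\begin{proof}
The functions $t^je^{-\lambda t}$ are linearly independent on $(0,T)$. Hence the functionals $\phi\mapsto\widehat\phi^{\,(j)}(\lambda)$ are linearly independent, and a complex solution exists. Its real part is also a solution.
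\end{proof}

\subsection{Overview of holomorphic approximation}

We need Runge's theorem on open Riemann surfaces, due to Behnke and Stein \cite{BS}. See \cite{FFW} for the following formulation.

\begin{theorem}\label{thm:runge}
Let $\mathcal S$ be a connected noncompact Riemann surface. Let $K\subset\mathcal S$ be compact, and assume that no component of $\mathcal S\setminus K$ is relatively compact in $\mathcal S$. Then every function holomorphic near $K$ is a uniform limit on $K$ of functions holomorphic on $\mathcal S$.
\end{theorem}

\subsection{Overview of linear algebra}

A complex matrix $M$ is \emph{strictly accretive} if $\re\langle My,y\rangle>0$ for all $y\in\CC^n\setminus\{0\}$. Such matrices are invertible, and their inverses and averages are strictly accretive. A rational function is \emph{proper} if it is bounded at infinity.

\begin{lemma}\label{lem:smith}
Consider a linear system $M(w)y(w)=b(w)$, where the entries of $M$ and $b$ are real rational functions.
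\begin{itemize}
\item[(i)] If it has an entire solution, then it has a real polynomial solution.
\item[(ii)] If it has a solution that is defined and bounded for large $w>0$, then it has a real proper rational solution.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the ring of real polynomials in case (i), and the ring of real proper rational functions in case (ii). Both are principal ideal domains. After multiplying the system by a scalar function, we may assume that its entries lie in $\mathcal R$. Matrices invertible over $\mathcal R$ preserve the class of solutions in question. By the Smith normal form \cite{J}, we may therefore assume that each equation reads either $0=b_i$, or $\delta_iy_i=b_i$ with $\delta_i\ne0$.

The equations of the first kind hold by hypothesis. In those of the second kind, the rational function $b_i/\delta_i$ is entire in case (i) and bounded on a half-line in case (ii). Hence it belongs to $\mathcal R$. We set the remaining unknowns equal to zero.
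\end{proof}

\begin{Notation}
We denote by $Q(\theta)$ the rotation of $\R^2$ through the angle $\theta$. For $n\ge2$, let $e_1,\dots,e_n$ be the canonical basis of $H$, and put $e_{n+1}=e_1$. The matrix $Q_j(\theta)$ acts as $Q(\theta)$ on the plane with basis $(e_j,e_{j+1})$, and as zero on its orthogonal complement. Thus $\|Q_j(\theta)\|=1$, and
\begin{equation}\label{rot}
\begin{gathered}
Q_j(\theta)Q_j(\theta')=Q_j(\theta+\theta'),\qquad Q_j(\theta)=\cos\theta\,Q_j(0)+\sin\theta\,Q_j(\pi/2),\\
\frac1n\sum_{j=1}^nQ_j(0)=\frac2nI.
\end{gathered}
\end{equation}
\end{Notation}

\section{The averaged state and a monodromy relation}\label{Sec3}

Let $E_{\alpha,\beta}(z)=\sum_{k\ge0}z^k/\Gamma(\alpha k+\beta)$ and $E_\alpha=E_{\alpha,1}$. The solution of \eqref{sys} is
\[
x_\sigma(t)=E_\alpha(t^\alpha A)x_0+\int_0^t(t-r)^{\alpha-1}E_{\alpha,\alpha}((t-r)^\alpha A)Bu(r)\,dr,
\]
and its average is continuous, with $X(0)=\E(x_0)$; see \cite[Section 3]{BEM}.

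\begin{Notation}
For $|z|>R$, including $z=\infty$, we define the holomorphic functions
\begin{align*}
F(z)&:=\E\big(z(z-A)^{-1}x_0\big)=\sum_{k\ge0}z^{-k}\,\E(A^kx_0),\\
G(z)&:=\E\big((z-A)^{-1}B\big)=\sum_{k\ge0}z^{-k-1}\,\E(A^kB).
\end{align*}
We also put $g(s):=s\widehat X(s)$ and $h(s):=s\widehat u(s)$.
\end{Notation}

For $\re s>R^{1/\alpha}$, the series defining $x_\sigma$ can be averaged and transformed term by term, by absolute convergence. This gives
\begin{equation}\label{laplace}
g(s)=F(s^\alpha)+G(s^\alpha)h(s).
\end{equation}

\begin{definition}
Let $T>0$.
\begin{itemize}
\item A control $u$ brings $x_0$ to rest in average in time $T$ if $u=0$ and $X=0$ on $(T,\infty)$.
\item System \eqref{sys} is controllable to rest in average in time $T$ if such a control exists for every deterministic $x_0\in H$.
\end{itemize}
When no time is specified, we mean that the property holds for some $T>0$.
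\end{definition}

A \emph{determination} of $s^\alpha$ is a number $e^{\alpha\zeta}$ with $e^\zeta=s$. For irrational $\alpha$, the determinations are dense in the circle of radius $|s|^\alpha$. For $\alpha=p/q$, they are exactly the $q$ roots of $z^q=s^p$. Fast decay forces \eqref{laplace} to hold for all of them.

\begin{lemma}\label{lem:mono}
Assume that $\D(t)=O(e^{-\omega t})$ with $\omega>R^{1/\alpha}$. Then $g$ and $h$ are holomorphic for $\re s>-\omega$ and vanish at $0$. Moreover,
\begin{equation}\label{mono}
g(s)=F(z)+G(z)h(s)
\end{equation}
whenever $R^{1/\alpha}<|s|<\omega$ and $z$ is a determination of $s^\alpha$.
\end{lemma}

\begin{proof}
The first assertion follows from the decay of $X$ and $u$. The function
\[
\zeta\mapsto g(e^\zeta)-F(e^{\alpha\zeta})-G(e^{\alpha\zeta})h(e^\zeta)
\]
is then holomorphic on the connected set $\{R^{1/\alpha}<e^{\re\zeta}<\omega\}$. By \eqref{laplace}, it vanishes at the real points of this set, and hence everywhere on it.
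\end{proof}

The next lemma removes the numerator $p$ from this relation.

\begin{lemma}\label{lem:rest}
Let $\alpha=p/q$, and assume that $x_0$ can be brought to rest in average. Then there are entire functions $\eta(w)=\sum_{l\ge0}\eta_lw^l$ and $\xi(w)$, with Taylor coefficients in $U$ and $H$ respectively, such that
\begin{equation}\label{entire}
F(z)+z^qG(z)\eta(z^q)=z^q\xi(z^q),\qquad|z|>R.
\end{equation}
The bounded random vector $v:=\sum_{l\ge0}A^{ql}B\eta_l$ satisfies
\begin{equation}\label{moments}
\E(A^jv)=0\quad(0\le j\le q-2),\qquad\E\big(A^k(x_0+A^{q-1}v)\big)=0\quad(k\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Now $g$ and $h$ are entire, and \eqref{mono} holds whenever $|z|>R$ and $s^p=z^q$. Fix $z$ and average \eqref{mono} over the $p$ solutions $s$. In the Taylor series of $h$ and $g$, only the powers $s^{pl}=z^{ql}$ survive. The constant terms vanish, so we obtain \eqref{entire}.

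Divide \eqref{entire} by $z^q$ and consider the coefficient of $z^{-j-1}$, for $j\ge0$. On the right it is zero. In $G(z)\eta(z^q)$ it equals $\sum_l\E(A^{j+ql}B)\eta_l=\E(A^jv)$. In $z^{-q}F(z)$ it is zero if $j\le q-2$, and equals $\E(A^{j+1-q}x_0)$ otherwise. This proves \eqref{moments}.
\end{proof}

\section{Decay and Controllability Analysis}\label{Sec4}

\subsection{Finitely many scenarios}

The polynomial lower bound comes from a linear relation shared by all realizations of $A$.

\begin{theorem}\label{thm:poly}
Let $1\le\nu<q$ be an integer, and let $d_0,\dots,d_\nu\in H$ satisfy
\begin{equation}\label{relation}
\sum_{j=0}^\nu d_j^\top A(\sigma)^j=0\qquad\text{for a.e. }\sigma.
\end{equation}
Put $\kappa:=\max\big\{\|d_0\|,\ \|\sum_{j=1}^\nu d_j^\top\E(A^{j-1}B)\|\big\}$. For every initial state and every control such that $L:=\limsup_{t\to\infty}t^{\nu\alpha}\D(t)$ is finite, we have
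\begin{equation}\label{polybound}
|d_\nu^\top\E(x_0)|\le\kappa\,|\Gamma(1-\nu\alpha)|\,L.
\end{equation}
\end{theorem}

\begin{proof}
Define the random row vectors $\Lambda_k=\sum_{j=k+1}^\nu d_j^\top A^{j-1-k}$ for $0\le k\le\nu$. In particular, $\Lambda_{\nu-1}=d_\nu^\top$ and $\Lambda_\nu=0$. By \eqref{relation},
\[
\Big(\sum_{j=0}^\nu z^jd_j^\top\Big)(z-A)^{-1}=\sum_{j=0}^\nu d_j^\top(z^j-A^j)(z-A)^{-1}=\sum_{k=0}^{\nu-1}z^k\Lambda_k.
\]
Multiplying \eqref{laplace} on the left by $s^{-1}\sum_js^{j\alpha}d_j^\top$, we obtain
\begin{equation}\label{scalar}
\sum_{k=1}^\nu a_ks^{k\alpha-1}=\sum_{j=0}^\nu s^{j\alpha}\widehat{f_j}(s),
\end{equation}
where $a_k=\E(\Lambda_{k-1}x_0)$ and $f_j=d_j^\top X-\E(\Lambda_jB)u$. The functions $f_j$ are bounded, so \eqref{scalar} extends analytically to all $s>0$.

Put $\beta=\nu\alpha$, which is not an integer because $\nu<q$. Each $f_j$ is $O(t^{-\beta})$, and $|f_0|\le\kappa\D$. Let $P_j$ be the polynomial that Lemma \ref{lem:abel} associates with $f_j$, and set
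\[
W(s):=\sum_{k=1}^\nu a_ks^{k\alpha-1}-\sum_{j=0}^\nu s^{j\alpha}P_j(s)=\sum_{j=0}^\nu s^{j\alpha}\big(\widehat{f_j}(s)-P_j(s)\big).
\]
In the last sum, the terms with $j\ge1$ are $o(s^{\beta-1})$ as $s\to0^+$. Hence
\[
\limsup_{s\to0^+}s^{1-\beta}|W(s)|\le\kappa\,|\Gamma(1-\beta)|\,L.
\]
Now $W$ is a finite linear combination of real powers of $s$. After equal powers are collected, this bound shows that no exponent smaller than $\beta-1$ occurs. The upper limit is therefore the modulus of the coefficient of $s^{\beta-1}$.

A term $s^{j\alpha+i}$, with $0\le j\le\nu$ and an integer $i\ge0$, contributes to that coefficient only if $(\nu-j)\alpha=i+1$. This is impossible, because $0\le\nu-j<q$. The coefficient is thus $a_\nu=d_\nu^\top\E(x_0)$.
\end{proof}

\begin{corollary}\label{cor:N}
Assume that $A$ takes at most $N$ values, where $N<q$. Then there is $d\in H\setminus\{0\}$ such that, for every initial state and every control,
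\[
\limsup_{t\to\infty}t^{N\alpha}\D(t)\ge|d^\top\E(x_0)|.
\]
In particular, system \eqref{sys} is not controllable to rest in average.
\end{corollary}

\begin{proof}
For $\nu=N$, relation \eqref{relation} consists of at most $Nn$ linear equations in $(N+1)n$ unknowns. Choose a nonzero solution, and let $\nu\le N$ be the largest index with $d_\nu\ne0$. Then $\nu\ge1$. Since $t^{N\alpha}\ge t^{\nu\alpha}$ for $t\ge1$, Theorem \ref{thm:poly} gives the result with $d=d_\nu/(1+\kappa|\Gamma(1-\nu\alpha)|)$.
\end{proof}

\begin{remark}
The number of inputs is arbitrary, and $B$ and $x_0$ may take infinitely many values. If $nN<q$, the product of the characteristic polynomials of the values of $A$ gives a relation \eqref{relation} with $\nu\le nN$ and any prescribed $d_\nu$. In that case, $\D(t)=o(t^{-nN\alpha})$ is impossible for every initial state with nonzero mean.
\end{remark}

The following family shows that the exponent $N\alpha$ is optimal.

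\begin{example}\label{ex:N}
Let $n$ be even, $m=1$ and $N\ge1$. Let $\sigma$ be uniform on $\{1,\dots,N\}$. Put $\theta_\sigma=(2\pi\sigma+\pi/2)/N$, $c=(1,0,1,0,\dots,1,0)^\top$, and
\[
A(\sigma)=\operatorname{diag}\big(Q(\theta_\sigma),\,2Q(\theta_\sigma),\,\dots,\,\tfrac n2Q(\theta_\sigma)\big),\qquad B(\sigma)=A(\sigma)c.
\]
The matrix $S:=A(\sigma)^N$ does not depend on $\sigma$. Its eigenvalues $\pm il^N$, $1\le l\le n/2$, are simple and nonzero, and no left eigenvector annihilates $c$. Hence $c$ and $Sc$ are cyclic vectors for $S$. Also, $\E(A^k)=0$ unless $N$ divides $k$. Therefore \eqref{kalman} holds and, for deterministic $x_0$,
\begin{equation}\label{FGN}
F(z)=z^N(z^N-S)^{-1}x_0,\qquad G(z)=(z^N-S)^{-1}Sc.
\end{equation}
\end{example}

\begin{theorem}\label{thm:polysharp}
In Example \ref{ex:N}, for every $\alpha\in(0,1)$, every $T>0$ and every $x_0\in H$, there is a control $u\in C_c^\infty(0,T)$ such that $\D(t)=O(t^{-N\alpha})$ as $t\to\infty$.
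\end{theorem}

\begin{proof}
Put $\beta=N\alpha$. By \eqref{laplace} and \eqref{FGN}, the Laplace transform of $X+cu$ is
\[
\Psi(s)=s^{\beta-1}(s^\beta-S)^{-1}\big(x_0+c\,s\widehat u(s)\big).
\]
Let $Z$ be the set of $s\in\CC\setminus(-\infty,0]$ such that $s^\beta$ is an eigenvalue of $S$. It is finite and invariant under conjugation. At $s\in Z$, the function $\Psi$ has at most a simple pole. If $\ell^\top S=s^\beta\ell^\top$ with $\ell\neq0$, this pole is removed by the condition
\[
\widehat u(s)=-\frac{\ell^\top x_0}{s\,\ell^\top c}.
\]
These conditions are compatible with conjugation. By Lemma \ref{lem:interp}, they are satisfied by some real $u\in C_c^\infty(0,T)$. For this control, $\Psi$ is holomorphic on $\CC\setminus(-\infty,0]$.

Since $s\widehat u=\widehat{u'}$, we have
\[
\|\Psi(s)\|\le C\,\frac{|s|^{\beta-1}}{1+|s|^\beta}\big(1+e^{-T\re s}\big),\qquad|\arg s|\le\frac{3\pi}4.
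\]
The function $\Psi(s)-x_0/s$ is integrable on vertical lines far to the right, so the Laplace inversion formula applies there. For $t>T$, the last estimate and Jordan's lemma allow us to move the contour to the two rays $\arg s=\pm3\pi/4$. As $u(t)=0$, we obtain
\[
\|X(t)\|\le C\int_0^\infty r^{\beta-1}e^{-(t-T)r/\sqrt2}\,dr=C'(t-T)^{-\beta}.\qedhere
\]
\end{proof}

\subsection{Arbitrary bounded laws}

With infinitely many scenarios, a relation \eqref{relation} need not exist. An exponential obstruction remains in two cases.

\begin{theorem}\label{thm:exp}
Assume that one of the following conditions holds:
\begin{itemize}
\item[(i)] $\alpha$ is irrational;
\item[(ii)] $B$ and $x_0$ are deterministic.
\end{itemize}
If $\D(t)=O(e^{-\omega t})$ for some $\omega>R^{1/\alpha}$, then $X\equiv0$. In particular, $\E(x_0)=0$.
\end{theorem}

\begin{proof}
Assume (i), and fix a real $s\in(R^{1/\alpha},\omega)$. By Lemma \ref{lem:mono}, the holomorphic function $z\mapsto F(z)+G(z)h(s)$ equals $g(s)$ on a dense subset of the circle $|z|=s^\alpha$. It is therefore constant, and its value at infinity gives $g(s)=\E(x_0)$. Hence $g$ is constant. Since $g(0)=0$, we get $X\equiv0$.

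Assume (ii). By the first part, we may suppose that $\alpha=p/q$. For $|z|>R$, the matrix $I-A/z$ is strictly accretive, and so is $\Phi(z):=\E((I-A/z)^{-1})$. We have $F(z)=\Phi(z)x_0$ and $G(z)=z^{-1}\Phi(z)B$, so \eqref{mono} becomes
\[
\Phi(z)^{-1}g(s)=x_0+z^{-1}Bh(s).
\]
Average this identity over the $q$ roots of $z^q=s^p$. The control term disappears because $q\ge2$. We obtain
\[
\Theta(s^p)g(s)=x_0\quad(R^{1/\alpha}<|s|<\omega),\qquad\text{where }\ \Theta(w):=\frac1q\sum_{z^q=w}\Phi(z)^{-1}.
\]
The function $\Theta$ is holomorphic and strictly accretive for $|w|>R^q$, including $w=\infty$. Thus $\Theta(s^p)^{-1}x_0$ continues $g$ from the disc $|s|<\omega$ to the whole Riemann sphere. By Liouville's theorem, $g\equiv g(0)=0$.
\end{proof}

To show that $R^{1/\alpha}$ is optimal, we need a transform that is holomorphic in $s$ near the origin and in $s^{-\alpha}$ near infinity. It must also come from a probability measure. We obtain both properties by gluing the $s$-plane to the $z$-sphere and applying Runge's theorem on the resulting surface.

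\begin{theorem}\label{thm:expsharp}
Let $\alpha\in(0,1)$, $n\ge2$, $R>0$ and $0<\omega<R^{1/\alpha}$. There is a real random $n\times n$ matrix $A$ with $\|A(\sigma)\|=R$ for all $\sigma$, and a constant $C$, such that
\[
\big\|\E\big(E_\alpha(t^\alpha A)\big)\big\|\le Ce^{-\omega t},\qquad t\ge0.
\]
Hence, for any $B$ and any deterministic $x_0$, the control $u=0$ gives $\D(t)=O(e^{-\omega t})$.
\end{theorem}

\begin{proof}
By rescaling time, we may assume that $R=1$. Choose $\omega<\omega_1<\rho<1$.

\emph{Step 1: the surface.} Consider
\[
\Pi=\{s:\re s>-\omega_1\},\qquad\Delta=\{z:|z|>\rho^\alpha\}\cup\{\infty\},\qquad V=\{s\in\Pi:|s|>\rho\}.
\]
Since $\rho>\omega_1$, the set $V$ does not meet $(-\infty,0]$. Thus $s\mapsto s^\alpha$ maps $V$ biholomorphically onto an open subset of $\Delta$ contained in $\{|\arg z|<\alpha\pi\}$. Let $\mathcal S$ be obtained by gluing $\Pi$ and $\Delta$ along this map.

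The graph of the gluing map is closed in $\Pi\times\Delta$. Indeed, if $s_k\in V$, $s_k\to s\in\Pi$ and $s_k^\alpha\to z\in\Delta$, then $|s|^\alpha=|z|>\rho^\alpha$, so $s\in V$ and $z=s^\alpha$. Therefore $\mathcal S$ is Hausdorff, and it is a connected Riemann surface.

The points $z_k=-\rho^\alpha-1/k$ have no accumulation point in $\Delta$. They have none in $\Pi$ either, since they lie outside this open subset of $\mathcal S$. Hence $\mathcal S$ is not compact.

\emph{Step 2: the function.} Let $o$ be the point $s=0$ of $\Pi$. Put $K_0=\{|z|\ge1\}\cup\{\infty\}\subset\Delta$ and $K=K_0\cup\{o\}$. Then
\[
\mathcal S\setminus K=\{s\in\Pi:0<|s|<1\}\cup\{z\in\Delta:|z|<1\}.
\]
This is the union of two connected sets that meet, so it is connected. It contains $z_k$ for large $k$, so it is not relatively compact. By Theorem \ref{thm:runge}, for every $\delta>0$ there is a holomorphic $f$ on $\mathcal S$ with $|f-1|<\delta$ on $K_0$ and $|f(o)|<\delta$.

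Complex conjugation in the two charts defines an antiholomorphic involution $\iota$ of $\mathcal S$ that preserves $K_0$ and $o$. Replace $f$ first by $(f+\overline{f\circ\iota})/2$, and then by $(f-f(o))/(f(\infty)-f(o))$. Denote the expressions of the new function in the two charts by $f_\Pi$ and $f_\Delta$. For small $\delta$, we obtain
\[
f_\Pi(0)=0,\qquad f_\Delta(z)=1+\sum_{k\ge1}c_kz^{-k}\ \text{ with }c_k\in\R,\qquad|f_\Delta-1|<\frac1n\ \text{ on }K_0.
\]

\emph{Step 3: the law.} The function
\[
\varrho(\theta)=\frac1{2\pi}\Big(1+n\re\big(f_\Delta(e^{i\theta})-1\big)\Big)=\frac1{2\pi}\Big(1+n\sum_{k\ge1}c_k\cos k\theta\Big)
\]
is a positive probability density on $[-\pi,\pi]$. Let $\theta$ have this density, let $j$ be uniform on $\{1,\dots,n\}$ and independent of $\theta$, and set $A=Q_j(\theta)$. For $k\ge1$, we have $\E(\cos k\theta)=nc_k/2$ and $\E(\sin k\theta)=0$. By \eqref{rot}, $\E(A^k)=c_kI$.

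\emph{Step 4: the decay.} It follows that $\E(E_\alpha(t^\alpha A))=\gamma(t)I$, where
\[
\widehat\gamma(s)=\frac{f_\Delta(s^\alpha)}s=\frac{f_\Pi(s)}s,\qquad\re s>1.
\]
Since $f_\Pi(0)=0$, the function $f_\Pi(s)/s-1/(s+1)$ is holomorphic on $\Pi$. It is $O(|s|^{-1-\alpha})$ as $|s|\to\infty$ in $\Pi$. We invert it on the line $\re s=2$ and move the line to $\re s=-\omega$. This gives $|\gamma(t)-e^{-t}|\le Ce^{-\omega t}$, and the result follows because $\omega<1$.
\end{proof}

\subsection{Controllability to rest in average}

By Theorem \ref{thm:exp}, controllability to rest in average requires a rational order and a non-deterministic input matrix. We now determine when it occurs.

\subsubsection{An algebraic criterion}

\begin{theorem}\label{thm:criterion}
Let $\alpha=p/q$ and $T>0$. Assume that $F$ and $G$ are rational functions, as is the case when $A$ takes finitely many values. Then $x_0$ can be brought to rest in average in time $T$ if and only if both of the following conditions hold:
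\begin{itemize}
\item[(a)] There are real vector polynomials $\eta$ and $\xi$ such that
\[
F(z)+z^qG(z)\eta(z^q)=z^q\xi(z^q).
\]
\item[(b)] There are real proper rational vector functions $\eta_\infty$ and $\xi_\infty$ such that
\[
F(z)+G(z)\eta_\infty(z^q)=\xi_\infty(z^q).
\]
\end{itemize}
In particular, this property depends neither on $T$ nor on $p$.
\end{theorem}

\begin{proof}
Write $F(z)=\sum_{r=0}^{q-1}z^rF_r(z^q)$ and $G(z)=\sum_{r=0}^{q-1}z^rG_r(z^q)$, with real rational $F_r$ and $G_r$. The functions $F_0$ and $G_0$ are proper, because they are obtained by averaging $F$ and $G$ over rotations by $q$-th roots of unity.

Suppose that $u$ brings $x_0$ to rest in average. Identity \eqref{entire} is equivalent to the linear system
\[
F_0+wG_0\eta=w\xi,\qquad F_r+wG_r\eta=0\quad(1\le r<q)
\]
in the variable $w=z^q$. This system has an entire solution by Lemma \ref{lem:rest}, and hence a polynomial solution by Lemma \ref{lem:smith}(i). This proves (a).

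For large $s>0$, relation \eqref{mono} shows that the polynomial
\[
z\mapsto\sum_{r=0}^{q-1}z^r\big(F_r(s^p)+G_r(s^p)h(s)\big)-g(s)
\]
vanishes at $q$ distinct points. It is therefore zero. Thus $y(w)=h(w^{1/p})$ solves $F_r+G_ry=0$, $1\le r<q$, for large $w>0$. This solution is bounded, since $\|h(s)\|\le\|u\|_{L^\infty}$ for $s>0$. Lemma \ref{lem:smith}(ii) provides a proper rational solution $\eta_\infty$. Then (b) holds with $\xi_\infty=F_0+G_0\eta_\infty$.

Conversely, assume (a) and (b). The rational functions $\eta_\infty(s^p)/s$ and $\xi_\infty(s^p)/s$ vanish at infinity. They are therefore the Laplace transforms of real exponential polynomials $y_1$ and $y_2$. By Lemma \ref{lem:interp}, there is a real $\phi\in C_c^\infty(0,T)$ such that $(1-\widehat\phi)\widehat{y_1}$ and $(1-\widehat\phi)\widehat{y_2}$ are entire.

On $[T,\infty)$, the function $y_i-\phi*y_i$ coincides with an exponential polynomial. The transform of this exponential polynomial is rational, vanishes at infinity, and differs from $(1-\widehat\phi)\widehat{y_i}$ by an entire function. It is thus zero, so $y_i-\phi*y_i$ vanishes on $[T,\infty)$. Consequently, with $\partial=d/dt$, the functions
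\[
u:=\partial^{p-1}\eta(\partial^p)\phi+y_1-\phi*y_1,\qquad Y:=\partial^{p-1}\xi(\partial^p)\phi+y_2-\phi*y_2
\]
are bounded and vanish on $(T,\infty)$. For this control and $z=s^\alpha$, we deduce from \eqref{laplace}, (a) and (b) that
\begin{align*}
s\widehat X(s)&=\widehat\phi(s)\big(F(z)+s^pG(z)\eta(s^p)\big)+\big(1-\widehat\phi(s)\big)\big(F(z)+G(z)\eta_\infty(s^p)\big)\\
&=\widehat\phi(s)\,s^p\xi(s^p)+\big(1-\widehat\phi(s)\big)\xi_\infty(s^p)=s\widehat Y(s).
\end{align*}
Hence $X=Y$, and $u$ brings $x_0$ to rest in average in time $T$.
\end{proof}

\begin{remark}
Conditions (a) and (b) are finite linear systems over principal ideal domains, so each can be decided by computing a Smith form. The second half of the proof then gives a control explicitly.
\end{remark}

\subsubsection{The least number of scenarios and the possible orders}

\begin{theorem}\label{thm:q}
Let $\alpha=p/q$. If system \eqref{sys} is controllable to rest in average, then $A$ takes at least $q$ values. Conversely, for every even $n$, the single-input system of Example \ref{ex:N} with $N=q$ is controllable to rest in average in every time $T>0$.
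\end{theorem}

\begin{proof}
The first assertion follows from Corollary \ref{cor:N}. For the second, we apply Theorem \ref{thm:criterion} to \eqref{FGN}. Condition (b) holds with $\eta_\infty=0$. Since $Sc$ is cyclic for $S$, there is a real polynomial $\eta$ with $\eta(S)Sc=-x_0$. Condition (a) then holds with the polynomial
\[
\xi(w)=(w-S)^{-1}\big(\eta(w)-\eta(S)\big)Sc.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:orders}
Let $\mathcal O_n$ be the set of orders $\alpha\in(0,1)$ for which some system \eqref{sys} in dimension $n$, with bounded matrices and any number of inputs, is controllable to rest in average. Then
\[
\mathcal O_1=\{1/2\},\qquad\mathcal O_n=\mathbb Q\cap(0,1)\quad(n\ge2).
\]
Moreover, if $A(\sigma)$ is symmetric for a.e. $\sigma$ and $\alpha\ne1/2$, then no nonzero deterministic state can be brought to rest in average.
\end{theorem}

\begin{proof}
Irrational orders are excluded by Theorem \ref{thm:exp}. Let $\alpha=p/q$ and $n\ge2$. Take $m=n$, let $(j,\theta)$ be uniform on $\{1,\dots,n\}\times[-\pi,\pi]$, and set
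\[
A=Q_j(\theta),\qquad B=\tfrac n2\,Q_j\big((1-q)\theta\big).
\]
By \eqref{rot}, $F(z)=x_0$ and $G(z)=z^{-q}I$ for deterministic $x_0$. Theorem \ref{thm:criterion} applies with $\eta=-x_0$, $\xi=0$, $\eta_\infty=0$ and $\xi_\infty=x_0$. This determines $\mathcal O_n$ for $n\ge2$. Also, $1/2\in\mathcal O_1$ by \eqref{toy}.

It remains to prove the last assertion for $\alpha=p/q$ with $q\ge3$; it includes the case $n=1$. Multiplication by $A$ is a bounded self-adjoint operator on $\mathcal H=L^2(\mathfrak S,H;\mu)$. Suppose that $x_0\in H$ can be brought to rest in average, and let $v$ be given by Lemma \ref{lem:rest}. Let $P$ be the orthogonal projection of $\mathcal H$ onto the closed span of the vectors $A^kx_0$, $k\ge0$. It commutes with $A$.

Since $x_0$ is deterministic, $\langle A^kx_0,y\rangle_{\mathcal H}=x_0^\top\E(A^ky)$ for every $y\in\mathcal H$. The second part of \eqref{moments} thus gives $P(x_0+A^{q-1}v)=0$, that is, $x_0=-A^{q-1}Pv$. The first part, with $j=q-3$, gives
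\[
0=\langle x_0,A^{q-3}v\rangle_{\mathcal H}=\langle x_0,A^{q-3}Pv\rangle_{\mathcal H}=-\|A^{q-2}Pv\|_{\mathcal H}^2.
\]
Therefore $x_0=-A(A^{q-2}Pv)=0$.
\end{proof}

\subsubsection{Random initial states}

The notion of average controllability in \cite{BEM} allows all random initial states. Its analogue for rest never holds. The compactness step below is of the kind used in \cite{BEM} for simultaneous controllability, following Triggiani \cite{T}.

\begin{proposition}\label{prop:random}
For every $\alpha\in(0,1)$ and all bounded $A$ and $B$, there is $x_0\in L^2(\mathfrak S,H;\mu)$ that cannot be brought to rest in average in any time.
\end{proposition}

\begin{proof}
By Theorem \ref{thm:exp}, we may assume that $\alpha=p/q$. Let $\mathcal H=L^2(\mathfrak S,H;\mu)$ and
\[
\mathcal N=\{y\in\mathcal H:\E(A^ky)=0\text{ for all }k\ge0\}.
\]
This subspace is closed and invariant under $A$. Let $\pi:\mathcal H\to\mathcal Y:=\mathcal H/\mathcal N$ be the quotient map. The expectation induces a linear map from $\mathcal Y$ onto $H$. Its kernel $\mathcal Y_0$ is a proper subspace of $\mathcal Y$.

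Suppose that every $x_0\in\mathcal H$ can be brought to rest in average. By Lemma \ref{lem:rest}, $\pi x_0=-\pi A^{q-1}v$, where $\pi v\in\mathcal Y_0$. Since $\eta$ is entire, $v$ belongs to the range of
\[
\mathcal K:\ell^2(\mathbb N;U)\to\mathcal H,\qquad\mathcal K\big((b_l)_{l\ge0}\big)=\sum_{l\ge0}(1+R)^{-ql}A^{ql}Bb_l.
\]
This operator is a norm limit of finite-rank operators. Thus $\pi A^{q-1}\mathcal K$ is compact and surjective, and $\mathcal Y$ is finite-dimensional by the open mapping theorem. But the operator induced by $A^{q-1}$ maps the proper subspace $\mathcal Y_0$ onto $\mathcal Y$, which is a contradiction.
\end{proof}

\section{Some examples and applications}\label{Sec5}

\subsection{A continuous law with a positive minimal time}

Without the rationality of $F$ and $G$, both independence statements of Theorem \ref{thm:criterion} can fail.

\begin{proposition}\label{prop:time}
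Let $T_0>0$, let $q\ge2$ be an integer, and take $n=m=2$. Let $(\tau,j)$ be uniform on $[1,2]\times\{1,\dots,q\}$, and set
\[
A=\tau^{1/q}Q(2\pi j/q),\qquad B=b(\tau)A,\qquad b(\tau)=\frac1{1-e^{-T_0\tau}}.
\]
For $\alpha=p/q$ in lowest terms, system \eqref{sys} is controllable to rest in average in time $T$ if and only if $p=1$ and $T\ge T_0$.
\end{proposition}

\begin{proof}
For deterministic $x_0$, formula \eqref{laplace} reads
\begin{equation}\label{cauchy}
g(s)=x_0+\int_1^2\frac{\tau\,\big(x_0+b(\tau)h(s)\big)}{s^p-\tau}\,d\tau.
\end{equation}
Suppose that $u$ brings some $x_0\ne0$ to rest in average in time $T$. Then $g$ and $h$ are entire, and \eqref{cauchy} holds on the connected set $\{s:s^p\notin[1,2]\}$. The jump of the integral across the real segment $(1,2^{1/p})$ must vanish. By the Sokhotski--Plemelj formula, $x_0+b(s^p)h(s)=0$ on this segment. Hence
\[
h(s)=-\big(1-e^{-T_0s^p}\big)x_0\qquad\text{for all }s\in\CC.
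\]
Since $u$ has compact support, $h$ is of exponential type, which forces $p=1$. Then $u=-x_0\mathbf 1_{(0,T_0)}$, and so $T\ge T_0$.

Conversely, for $p=1$ and this control, inverting \eqref{cauchy} gives
\[
X(t)=\int_1^2e^{\tau t}\big(x_0+\tau b(\tau)\widehat u(\tau)\big)\,d\tau=0,\qquad t\ge T_0.\qedhere
\]
\end{proof}

\subsection{The fractional R\"ossler system}

The linearized R\"ossler system considered in \cite{BEM} has
\[
A(\sigma)=\begin{pmatrix}0&-1&-1\\1&a(\sigma)&0\\0.4&0&-4.5\end{pmatrix},\qquad B=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad x_0=\begin{pmatrix}1\\1\\1\end{pmatrix}.
\]
It satisfies \eqref{kalman}, so its average can be made to vanish at any prescribed positive time. However, the first row of $A$ is deterministic. Thus \eqref{relation} holds with $\nu=1$, $d_1=(1,0,0)^\top$ and $d_0=(0,1,1)^\top$, and $\kappa=\sqrt2$. For every bounded law of $a$ and every bounded control, Theorem \ref{thm:poly} gives
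\[
\limsup_{t\to\infty}t^\alpha\big(\|X(t)\|+\|u(t)\|\big)\ge\frac1{\sqrt2\,\Gamma(1-\alpha)}.
\]
If the control is switched off when the average reaches the equilibrium, the average must therefore leave it again.

For the order $\alpha=0.97$ quoted in \cite{BEM}, Theorem \ref{thm:q} shows that no system with fewer than $100$ scenarios is controllable to rest in average, whatever its dimension and number of inputs. It also provides a planar single-input system with exactly $100$ scenarios that is.

\section{Conclusion}\label{Sec6}

The average Kalman condition decides whether the average can reach an equilibrium. How fast it can settle there depends on the number of scenarios and on the denominator $q$ of the order. In even dimensions, the best decay available from all deterministic states with $N<q$ scenarios is $t^{-N\alpha}$, and $q$ scenarios can give rest in finite time. For irrational orders and $n\ge2$, the supremum of the attainable exponential rates over all laws with $\|A\|\le R$ is $R^{1/\alpha}$. These statements concern the average only; we make no claim about the decay of individual realizations.

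Two questions remain open. We have not determined the best exponent for $N$ scenarios, or the least number of scenarios allowing rest, in odd dimensions $n\ge3$. We also have not decided whether the endpoint $\omega=R^{1/\alpha}$ can be attained in Theorem \ref{thm:expsharp}.

\end{document}
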